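\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\df}{\,\mathrm d}
\newcommand{\vp}{\varphi}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{An Elementary Proof of Null Controllability from Measurable Sets
for a Weakly Degenerate Parabolic Equation on a Cylinder}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Gu, Guo and Shokor proved that the Dirichlet problem for
$\partial_t-\partial_\theta^2-\partial_r(r^\alpha\partial_r)$ on
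$\TT\times(0,1)$, with $0<\alpha<1$, is observable and null controllable from
any space-time set of positive measure that stays away from $r=0$ and $r=1$.
We give a short, self-contained proof that uses no Carleman estimate, no
elliptic regularity theory and no Lebesgue density point. At each positive
time, an uncontrolled solution is $r^{1-\alpha}$ times an entire function of
$(\theta,r^{2-\alpha})$, and Lagrange interpolation of this function leads to
the result. The proof also removes the restriction on the position of the set.
If the set occupies a fraction $\gamma>0$ of $\TT\times(0,1)\times(0,T)$, the
observability constant is at most $\exp(c/(\gamma^6T))$, where $c$ is an
absolute constant, independent of $\alpha\in(0,1)$.
\end{abstract}

\section{Introduction}

The subject of this paper is the controlled degenerate equation
\begin{equation}\label{eq}
\begin{cases}
\partial_t\vp-\Div(A\nabla\vp)=\chi_Df, &\text{in }Q,\\
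\vp=0, &\text{on }\partial\Omega\times(0,T),\\
\vp(0)=\vp^0, &\text{in }\Omega,
\end{cases}
\end{equation}
in the following setting.

\begin{assumption}[Setting and notation]\label{H}
We fix $\alpha\in(0,1)$ and $T>0$, and put $\TT=\R/2\pi\Z$, $\Lambda=(0,1)$,
$\Omega=\TT\times\Lambda$ and $Q=\Omega\times(0,T)$. Points of $\Omega$ are
written $z=(\theta,r)$. The weight is $w=r^\alpha$, and $A=\diag(1,w)$. The
data $\vp^0\in L^2(\Omega)$ and $f\in L^2(Q)$ are real, and $\|\cdot\|$ is the
norm of $L^2(\Omega)$. The set $D\subset Q$ is measurable, with
\[
\gamma:=|D|/|Q|>0 .
\]
\end{assumption}

For uniformly parabolic equations, control from measurable sets was developed
in \cite{AE,AEWZ,EMZ,PW}. When the coefficients and the boundary are analytic,
no Carleman estimate is needed \cite{AE,EMZ}. Solutions are then analytic up to
the boundary, so their smallness spreads from a set of positive measure to the
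whole domain \cite{Vessella}. One concludes by summing a telescoping series
\cite{Miller,PW} along times that converge to a Lebesgue density point.

Solutions of \eqref{eq} are in general not even Lipschitz at $r=0$. Yang, Gu,
Guo and Shokor \cite{YGGS} reach the degenerate boundary by a Carleman estimate
that is uniform in the Fourier mode and gives observability from a band
$\TT\times(a,b)$, $0<a<b<1$. Inside the band they derive analyticity in space
and time from elliptic regularity, quote propagation of smallness in both
variables, and apply the telescoping method. This gives their main result, an
observability inequality from measurable subsets of
$\TT\times(a,b)\times(0,T)$ of positive measure. Carleman estimates also
underlie the one-dimensional result \cite{LWYZ}, the later treatment of
$1\le\alpha<2$ on the cylinder \cite{YZ}, and the spectral inequalities of
\cite{LW} for operators that degenerate in all directions.

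We show that the analytic method applies to \eqref{eq} directly. For $f=0$ and
$t>0$, the density $\vp(\theta,r,t)\df r$ becomes $G(\theta,y,t)\df y$ in the
variable $y=r^{2-\alpha}$, and $G$ is \emph{entire} in $(\theta,y)$. The
degenerate boundary thus plays no special role, and smallness can be propagated
by a single interpolation formula. The argument in time is also shortened. We
select times at which $G$ is small on a large set and iterate one inequality
along them, without a density point.

The two results are as follows.

\begin{theorem}\label{T1}
There is an absolute constant $c>0$ such that, under Assumption \ref{H}, every
solution of \eqref{eq} with $f=0$ obeys
\begin{equation}\label{obs}
\|\vp(T)\|\le\exp\Big(\frac{c}{\gamma^6T}\Big)\iint_D|\vp(z,t)|\df z\df t .
\end{equation}
\end{theorem}

\begin{theorem}\label{T2}
Let Assumption \ref{H} hold, and let $c$ be as in Theorem \ref{T1}. Every
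$\vp^0\in L^2(\Omega)$ is steered to $\vp(T)=0$ by some $f\in L^\infty(Q)$ with
\[
\|f\|_{L^\infty(Q)}\le\exp\Big(\frac{c}{\gamma^6T}\Big)\|\vp^0\| .
\]
\end{theorem}

These statements contain Theorems 1.1 and 1.2 of \cite{YGGS}. In addition, $D$
may approach either boundary circle, and the constant depends neither on
$\alpha$ nor on the shape of $D$. The proof relies on the product structure of
$\Omega$ and on the exact form of the weight $r^\alpha$.

Several ingredients are known, although we prove them here. The general plan is
that of Escauriaza, Montaner and Zhang \cite{EMZ}. The series in Lemma
\ref{Leig} is the Bessel series of the radial eigenfunctions, used for control
in \cite{Gueye,CMV}. The closest precedent for our factorization is
\cite[Proposition 2.5]{CMV}, where certain reachable states in one dimension
are written as $r^{1-\alpha}$ times an even holomorphic function of
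$r^{1-\alpha/2}$. Related expansions occur in the flatness method
\cite{MRR,Moyano}. Lemma \ref{Lsmall} is a version for entire functions of the
propagation of smallness in \cite{Vessella,AE}. Restriction to a ray and
interpolation at separated nodes are standard devices for such estimates; see
\cite{AE,Kovrijkine}, and see \cite[Proposition 3.2]{Zhu} for nodes chosen in a
sublevel set by means of its distribution function. Our contribution is to
replace the Carleman estimate by the factorization, with the bound
\eqref{growth}, and to choose the observation times in the same way as the
nodes.

Section \ref{S2} fixes the functional setting and gives a lemma on separated
points. Section \ref{S3} constructs $G$, and Section \ref{S4} turns its growth
bound into an interpolation inequality. Theorems \ref{T1} and \ref{T2} are
proved in Section \ref{S5}.

\section{Preliminary results}\label{S2}

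\subsection{Solution spaces}

Let $H^1_0(\Omega;w)$ and $H^1_0(\Lambda;w)$ be the closures of
$C_0^\infty(\Omega)$ and $C_0^\infty(\Lambda)$ for the norms
\[
\Big(\int_\Omega\big(u^2+A\nabla u\cdot\nabla u\big)\df z\Big)^{1/2}
\quad\text{and}\quad
\Big(\int_\Lambda\big(u^2+w(u')^2\big)\df r\Big)^{1/2},
\]
and let $H^{-1}(\Omega;w)$ be the dual of $H^1_0(\Omega;w)$. As in \cite{YGGS},
a solution of \eqref{eq} is a function $\vp\in L^2(0,T;H^1_0(\Omega;w))$ with
$\partial_t\vp\in L^2(0,T;H^{-1}(\Omega;w))$ and $\vp(0)=\vp^0$ such that, for
almost every $t$,
\begin{equation}\label{weak}
\langle\partial_t\vp,v\rangle+\int_\Omega A\nabla\vp\cdot\nabla v\df z
=\int_\Omega\chi_Dfv\df z,\qquad v\in H^1_0(\Omega;w).
\end{equation}
By the standard variational theory, there is exactly one solution, and it
belongs to $C([0,T];L^2(\Omega))$. If $f=0$, then $\|\vp(t)\|$ is
nonincreasing.

For $u\in C_0^\infty(\Lambda)$ and $0\le s<r\le1$, the Cauchy--Schwarz
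inequality gives
\[
|u(r)-u(s)|\le\int_s^r|u'|\df\rho
\le\Big(\int_s^r\rho^{-\alpha}\df\rho\Big)^{1/2}
\Big(\int_\Lambda w(u')^2\df\rho\Big)^{1/2}.
\]
Since $\alpha<1$, the elements of $H^1_0(\Lambda;w)$ are therefore absolutely
continuous on $[0,1]$ and vanish at both ends, and the embedding into $C[0,1]$
is compact by the Arzel\`a--Ascoli theorem. The spectral theorem yields a real
orthonormal basis $\{\Phi_k\}_{k\ge1}\subset H^1_0(\Lambda;w)$ of
$L^2(\Lambda)$ and numbers $\mu_k>0$ with
\begin{equation}\label{eig}
-(w\Phi_k')'=\mu_k\Phi_k\quad\text{in the sense of distributions on }\Lambda .
\end{equation}
We need no further information on the eigenvalues $\mu_k$.

\subsection{Separated points in a measurable set}

The next lemma is used twice, once in space and once in time.

\begin{lemma}\label{Lsel}
Let $E\subset\R$ be bounded and measurable, and let $0<m<|E|$. There is a map
$\xi\colon(0,1]\to E$ such that $\xi(v)-\xi(u)\ge m(v-u)$ for $0<u<v\le1$.
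\end{lemma}

\begin{proof}
Take a compact set $E'\subset E$ with $|E'|\ge m$. The function
$H(x)=|E'\cap(-\infty,x]|$ is nondecreasing and $1$-Lipschitz, with range
$[0,|E'|]$. Let $\xi(u)$ be the least $x$ with $H(x)=mu$. This point lies in
$E'$, because $H$ is locally constant outside $E'$. For $u<v$ we have
$m(v-u)=H(\xi(v))-H(\xi(u))\le\xi(v)-\xi(u)$.
\end{proof}

\section{Separation of variables}\label{S3}

This section extends the uncontrolled solutions to entire functions. We write
\[
\kappa=2-\alpha\in(1,2),\qquad
B_R=\{(\theta,y)\in\CC^2\colon|\theta|\le R,\ |y|\le R\}.
\]

\begin{lemma}\label{Leig}
There are an entire function $F$ and real numbers $b_k$ such that
\[
\Phi_k(r)=b_k\mu_k\,r^{1-\alpha}F(\mu_kr^\kappa),\qquad
|F(\zeta)|\le e^{2\sqrt{|\zeta|}},\qquad\sum_{k\ge1}b_k^2\le2 .
\]
\end{lemma}

\begin{proof}
Define an operator $V$ on $C[0,1]$ by
\[
Vu(r)=\int_0^rs^{-\alpha}\int_0^su(\rho)\df\rho\df s .
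\]
Integrating \eqref{eig} twice and using $\Phi_k(0)=0$, we find a constant $c_k$
with
\begin{equation}\label{volterra}
\Phi_k+\mu_kV\Phi_k=c_kr^{1-\alpha}.
\end{equation}
Put $r=1$. Since $\Phi_k(1)=0$, Fubini's theorem gives $c_k=\mu_kb_k$, where
\[
b_k=\int_0^1\Phi_kh\df\rho,\qquad
0\le h(\rho):=\int_\rho^1s^{-\alpha}\df s\le\log\frac1\rho .
\]
By Bessel's inequality, $\sum_kb_k^2\le\int_0^1(\log\rho)^2\df\rho=2$.

For $\beta\ge0$ we have
$Vr^\beta=r^{\beta+\kappa}/\big((\beta+1)(\beta+\kappa)\big)$. As $\kappa\ge1$,
induction gives
\[
V^mr^\beta=d_m(\beta)\,r^{\beta+m\kappa},\qquad0<d_m(\beta)\le(m!)^{-2}.
\]
The operator $V$ preserves positivity, so the norm of $V^m$ equals
$\max V^m1\le(m!)^{-2}$. Hence \eqref{volterra} is solved by its Neumann
series:
\[
\Phi_k=c_k\sum_{m\ge0}(-\mu_k)^mV^mr^{1-\alpha}
=c_kr^{1-\alpha}F(\mu_kr^\kappa),\qquad
F(\zeta):=\sum_{m\ge0}d_m(1-\alpha)\,(-\zeta)^m .
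\]
Finally, $|F(\zeta)|\le\sum_m|\zeta|^m/(m!)^2
\le\big(\sum_m|\zeta|^{m/2}/m!\big)^2=e^{2\sqrt{|\zeta|}}$.
\end{proof}

\begin{proposition}\label{Pentire}
Let $\vp$ solve \eqref{eq} with $f=0$. There is a continuous function $G$ on
$\CC^2\times(0,T]$ such that, for each $t\in(0,T]$, the function $G(\cdot,t)$
is entire and
\begin{equation}\label{factor}
\vp(\theta,r,t)=\kappa r^{\kappa-1}G(\theta,r^\kappa,t)
\quad\text{for a.e. }(\theta,r)\in\Omega .
\end{equation}
Moreover, for $R\ge1$ and $0\le s<t\le T$,
\begin{equation}\label{growth}
\max_{B_R}|G(\cdot,t)|\le e^{5R^2/(t-s)}\|\vp(s)\| .
\end{equation}
\end{proposition}

\begin{proof}
The functions $e_{nk}=(2\pi)^{-1/2}e^{in\theta}\Phi_k(r)$, $n\in\Z$, $k\ge1$,
form an orthonormal basis of the complex space $L^2(\Omega)$. Their real and
imaginary parts lie in $H^1_0(\Omega;w)$, as one sees by approximating $\Phi_k$
from $C_0^\infty(\Lambda)$. By \eqref{eig},
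\[
\int_\Omega A\nabla v\cdot\nabla\overline{e_{nk}}\df z
=(n^2+\mu_k)\int_\Omega v\,\overline{e_{nk}}\df z
\]
for $v\in C_0^\infty(\Omega)$, and by density for $v\in H^1_0(\Omega;w)$. Thus
\eqref{weak} shows that the coefficients $a_{nk}(t)$ of $\vp(t)$ in this basis
satisfy
\[
a_{nk}(t)=e^{-(n^2+\mu_k)\tau}a_{nk}(s),\qquad\tau:=t-s .
\]
Define
\begin{equation}\label{series}
G(\theta,y,t)=\frac1{\kappa\sqrt{2\pi}}\sum_{n,k}
a_{nk}(t)\,b_k\,e^{in\theta}\mu_kF(\mu_ky).
\end{equation}
Let $(\theta,y)\in B_R$ with $R\ge1$. From $\mu\le e^{2\sqrt\mu}$ and
$2ax-\tau x^2\le a^2/\tau$ we get
\begin{align*}
e^{-n^2\tau}|e^{in\theta}|
&\le e^{-|n|}e^{2R|n|-n^2\tau}\le e^{-|n|}e^{R^2/\tau},\\
e^{-\mu_k\tau}\mu_k|F(\mu_ky)|
&\le e^{4R\sqrt{\mu_k}-\mu_k\tau}\le e^{4R^2/\tau}.
\end{align*}
So the general term of the sum in \eqref{series} is at most
$e^{5R^2/\tau}|a_{nk}(s)|\,|b_k|e^{-|n|}$ in modulus. By the Cauchy--Schwarz
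inequality,
\[
\sum_{n,k}|a_{nk}(s)|\,|b_k|e^{-|n|}
\le\Big(2\sum_{n\in\Z}e^{-2|n|}\Big)^{1/2}\|\vp(s)\|\le2\|\vp(s)\| .
\]
This proves \eqref{growth}. With $s=0$, it also shows that \eqref{series}
converges locally uniformly on $\CC^2\times(0,T]$. Hence $G$ is continuous, and
entire in $(\theta,y)$. By Lemma \ref{Leig}, the right side of \eqref{factor}
is $\sum_{n,k}a_{nk}(t)e_{nk}=\vp(t)$.
\end{proof}

\section{Propagation of smallness and an interpolation inequality}\label{S4}

Let $\Pi=[0,2\pi]\times[0,1]\subset\R^2$. This rectangle has area $2\pi$ and
diameter less than $7$.

\begin{lemma}\label{Lsmall}
Let $0<\sigma\le1$, $R=2400/\sigma$ and $\e>0$. Suppose that $U$ is entire on
$\CC^2$, that $|U|\le M$ on $B_R$, and that the set
$S=\{x\in\Pi\colon|U(x)|\le\e\}$ has measure at least $\sigma|\Pi|$. Then
$|U|\le2\sqrt{\e M}$ on $\Pi$.
\end{lemma}

\begin{proof}
Since $\Pi\subset B_R$, we may assume $M>\e$. Put $K=300/\sigma$, and let
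$N\ge1$ be the integer with
\[
K^{N-1}\le\sqrt{M/\e}<K^N .
\]
Fix $x\in\Pi$. For a unit vector $\nu\in\R^2$, let
$S_\nu=\{\rho\in(0,1]\colon x+7\rho\nu\in S\}$. In polar coordinates centered
at $x$,
\[
2\pi\sigma\le|S|=49\int_{|\nu|=1}\int_{S_\nu}\rho\df\rho\df\nu
\le49\int_{|\nu|=1}|S_\nu|\df\nu .
\]
Hence $|S_\nu|>\sigma/50$ for some $\nu$. Lemma \ref{Lsel} gives points
$\rho_j=\xi(j/N)\in S_\nu$, $1\le j\le N$, with
\[
|\rho_l-\rho_j|\ge\frac{\sigma|l-j|}{50N}.
\]

The entire function $g(\zeta)=U(x+7\zeta\nu)$ satisfies $|g(\rho_j)|\le\e$. It
also satisfies $|g|\le M$ on the circle $|\zeta|=K+1$, because
$7+7(K+1)\le8K=R$. The residue theorem gives Lagrange's formula with remainder,
\[
g(0)=\sum_{j=1}^Ng(\rho_j)\prod_{l\ne j}\frac{\rho_l}{\rho_l-\rho_j}
+\frac1{2\pi i}\oint_{|\zeta|=K+1}\frac{g(\zeta)}{\zeta}
\prod_{l=1}^N\frac{\rho_l}{\rho_l-\zeta}\df\zeta .
\]
Since $0<\rho_l\le1$, the last term has modulus at most $MK^{-N}$, and the sum
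has modulus at most
\[
\e\sum_{j=1}^N\frac{(50N/\sigma)^{N-1}}{(j-1)!\,(N-j)!}
=\e\Big(\frac{100}\sigma\Big)^{N-1}\frac{N^{N-1}}{(N-1)!}\le\e K^{N-1}.
\]
Here we used $N^{N-1}/(N-1)!=\prod_{j=1}^{N-1}(1+1/j)^j\le3^{N-1}$. By the
choice of $N$,
\[
|U(x)|=|g(0)|\le\e K^{N-1}+MK^{-N}\le2\sqrt{\e M}.\qedhere
\]
\end{proof}

\begin{proposition}\label{Pinterp}
Let $\vp$ and $G$ be as in Proposition \ref{Pentire}, and let $\sigma$, $R$ and
$\e$ be as in Lemma \ref{Lsmall}. If $t\in(0,T]$ and $|G(\cdot,t)|\le\e$ on a
subset of $\Pi$ of measure at least $\sigma|\Pi|$, then
\[
\|\vp(t)\|^2\le32\pi\e\,e^{5R^2/(t-s)}\|\vp(s)\|\qquad\text{for }0\le s<t .
\]
\end{proposition}

\begin{proof}
By \eqref{factor} and $\kappa r^{\kappa-1}\le2$, we have
$\|\vp(t)\|^2\le8\pi\max_\Pi|G(\cdot,t)|^2$. Now apply Lemma \ref{Lsmall} to
$U=G(\cdot,t)$, with $M$ equal to the right side of \eqref{growth}.
\end{proof}

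\section{Observability and controllability from a measurable set}\label{S5}

\subsection{Observability}

\begin{proof}[Proof of Theorem \ref{T1}]
Put $\sigma=\gamma^2/16$, $R=2400/\sigma$ and $I=\iint_D|\vp|\df z\df t$. Fix
any $\e>I/(\sigma|Q|)$.

We first find many times at which Proposition \ref{Pinterp} applies. Identify
$\TT$ with $[0,2\pi)$, and let $\widetilde D\subset\Pi\times(0,T)$ be the image
of $D$ under $(\theta,r,t)\mapsto(\theta,r^\kappa,t)$. The Jacobian of this map
is $\kappa r^{\kappa-1}\ge r$, and it is exactly the factor in \eqref{factor}.
Therefore
\[
\iint_{\widetilde D}|G|\df x\df t=I,\qquad
|\widetilde D|\ge\frac\gamma2\,\big|D\cap\{r\ge\gamma/2\}\big|
\ge\frac{\gamma^2}4|Q|=4\sigma|Q| .
\]
By Chebyshev's inequality, the part of $\widetilde D$ on which $|G|>\e$ has
measure at most $\sigma|Q|$. Set
\[
S_t=\{x\in\Pi\colon|G(x,t)|\le\e\},\qquad
E=\{t\in(0,T)\colon|S_t|\ge\sigma|\Pi|\}.
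\]
By Fubini's theorem, $E$ is measurable and
\[
3\sigma|Q|\le\int_0^T|S_t|\df t\le|\Pi|\,|E|+\sigma|\Pi|\,T .
\]
As $|Q|=|\Pi|\,T$, this gives $|E|\ge2\sigma T$.

Next, apply Lemma \ref{Lsel} to $E$ with $m=\sigma T$. The times
$t_j=\xi(1/j)\in E$, $j\ge1$, satisfy
\[
t_j-t_{j+1}\ge\frac{\sigma T}{j(j+1)} .
\]
Let $u_j=\|\vp(t_j)\|/(32\pi\e)$ and $L=5R^2/(\sigma T)$. Proposition
\ref{Pinterp}, with $t=t_j$ and $s=t_{j+1}$, gives
$u_j^2\le e^{Lj(j+1)}u_{j+1}$. By induction,
\[
u_1\le\exp\Big(L\sum_{j=1}^n\frac{j(j+1)}{2^j}\Big)\,u_{n+1}^{1/2^n},
\qquad n\ge1 .
\]
The sequence $(u_j)$ is bounded, since $\|\vp(t_j)\|\le\|\vp^0\|$, and
$\sum_{j\ge1}j(j+1)2^{-j}=8$. Letting $n\to\infty$, we obtain $u_1\le e^{8L}$.
Thus
\[
\|\vp(T)\|\le\|\vp(t_1)\|\le32\pi\e\,e^{8L}.
\]

Finally, $L$ does not depend on $\e$, so we may let $\e$ decrease to
$I/(2\pi\sigma T)$. This yields
\[
\|\vp(T)\|\le\frac{16}{\sigma T}\,e^{40R^2/(\sigma T)}I
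\le e^{41R^2/(\sigma T)}I ,
\]
which is \eqref{obs} with $c=41\cdot2400^2\cdot16^3$.
\end{proof}

\subsection{Controllability}

The control is obtained by the usual duality argument, as in \cite{AEWZ,YGGS}.

\begin{proof}[Proof of Theorem \ref{T2}]
Let $C=\exp(c/(\gamma^6T))$. For $\psi\in L^2(\Omega)$, let $p_\psi(t)$ be the
value at time $T-t$ of the solution of \eqref{eq} with $f=0$ and initial datum
$\psi$. The reflection $t\mapsto T-t$ preserves the measure of $D$, so Theorem
\ref{T1} gives $\|p_\psi(0)\|\le C\|p_\psi\|_{L^1(D)}$. Consequently
\[
p_\psi|_D\longmapsto-\int_\Omega\vp^0p_\psi(0)\df z
\]
is a well-defined linear functional of norm at most $C\|\vp^0\|$ on a subspace
of $L^1(D)$. By the Hahn--Banach theorem, it is represented by some
$f\in L^\infty(D)$ with $\|f\|_{L^\infty(D)}\le C\|\vp^0\|$. Extend $f$ by zero
to $Q$, and let $\vp$ be the corresponding solution of \eqref{eq}. Testing the
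equation of $\vp$ with $p_\psi$, and that of $p_\psi$ with $\vp$, we find
\[
\int_\Omega\vp(T)\psi\df z
=\int_\Omega\vp^0p_\psi(0)\df z+\iint_Dfp_\psi\df z\df t=0 .
\]
Since $\psi$ is arbitrary, $\vp(T)=0$.
\end{proof}

\end{document}
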